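\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Logarithmic-time classification for semimetrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semimetric is a symmetric distance that may violate the triangle inequality.
Nearest neighbor search in a semimetric space takes linear time in the worst case, and the known margin-$\gamma$ classifiers scan up to $(1/\gamma)^{\Theta(\dens)}$ prototypes per test point, where $\dens$ is the density dimension.
We show that $2^{\dens}\lceil\log_2(1/\gamma)\rceil$ distance evaluations suffice, with near-linear training time and the minimax error rate under arbitrary label noise.
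This prediction cost is optimal up to a universal constant, even for ultrametrics.
The underlying algorithm is online and has an optimal mistake bound.
We then determine what is lost without the triangle inequality: fast prediction must be paid for with data.
If the packing numbers grow as $\gamma^{-d}$ and the density dimension is $D>d$, the sample complexity of classifiers limited to $t$ distance evaluations is essentially $\gamma^{-D}t^{1-D/d}$.
The lower bound is unconditional, and no such tradeoff occurs in metric spaces.
\end{abstract}

\section{Introduction}

Proximity-based classifiers need nothing from the data except a way to compare two examples.
In metric spaces of low dimension they are also fast, since a test point has to be compared with only a few stored examples.
This paper asks how much of that speed survives in \emph{semimetric} spaces, where the triangle inequality may fail.
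We find that all of it does, at a cost in sample size that we determine.

\paragraph{Background and motivation.}
Distances that ignore the badly matching parts of two objects are common in vision, and they are seldom metrics \cite{JWG}.
A simple example is the pointwise minimum of several metrics, which need not satisfy the triangle inequality up to any constant factor.

Gottlieb and Kontorovich \cite{GK} developed the first learning theory for such distances.
It rests on the \emph{density constant} $\mu=2^{\dens}$, the largest number of $r/2$-separated points in a ball of radius $r$.
(For a minimum of metrics, $\mu$ is at most the sum of the individual constants.)
Suppose that a sample of radius $1$ has margin $\gamma$ once $k$ of its $n$ points are removed, and put $N=(2/\gamma)^{\dens}$.
Their classifier has error $k/n+\tilde O(\sqrt{kN}/n+N/n)$.
It is trained in time $O(n^{4.373})$, or in time $O(n^2\log n)$ if $k$ is replaced by $2k$, and it predicts by scanning a net of up to $N$ points.
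In a doubling metric space, a logarithmic-time search would replace the scan \cite{KL,GKK}.
For semimetrics, they proved that even approximate nearest neighbor search requires linear time \cite[Lemma 6]{GK}, and concluded that the hierarchical methods are unavailable.

That lower bound concerns the nearest neighbor of a worst-case query.
A classifier needs less: some neighbor within the margin, for most queries drawn from the data distribution.
The cost of classification in semimetric spaces was therefore left open, with an exponential gap between the metric and semimetric upper bounds.

\paragraph{Main results.}
Our first result closes this gap.
Let $\gamma=2^{-L}$ and $N=\mu^L$.
In time nearly linear in $n$, we compress the sample to at most $2N$ points and arrange them into a classifier that makes at most
\[
\mu L\quad\text{rather than}\quad \mu^L
\]
distance evaluations per prediction.
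With probability $1-\delta$ its error is at most
\[
\frac kn+O\left(\frac{\sqrt{k\Lambda}}{n}+\frac{\Lambda}{n}\right),
\qquad \Lambda=N+\log\frac n\delta ,
\]
and the margin can be chosen automatically (Theorem~\ref{thm:batch}).
No amount of data reduces the prediction cost by more than a constant factor (Theorem~\ref{thm:time-lb}).

The classifier comes from an online algorithm that makes at most $k+3\sqrt{kN}+N$ expected mistakes on every sequence (Theorem~\ref{thm:online}).
It has two components.
The first is a search tree that never backtracks.
A search may fail, but each failure enlarges the tree, and the density constant bounds its size.
The second replaces the maximum matching computation of \cite{GK}.
It pairs conflicting examples as they arrive, in a way that costs the learner only slightly more than one mistake per pair.

Our second result identifies what the triangle inequality is needed for.
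The statistical difficulty of margin-$\gamma$ classification is governed by the packing number at scale $\gamma$, which can be far smaller than $\mu^L$.
In a metric space, a fast classifier can take advantage of this (Lemma~\ref{lem:metric}).
In a semimetric space it cannot.
Theorem~\ref{thm:tradeoff} gives the minimax error on separable distributions as a joint function of the sample size and the prediction budget, for general bounds on the packing numbers at all scales.
It is tight up to universal constants and the replacement of $\mu$ by $\mu-1$.
For example, let the packing numbers be at most $r^{-d}$ at each dyadic scale $r$, and let $\dens=D>d$.
For budgets $2\mu L\le t\le\gamma^{-d}$, the number of examples needed to reach error $\eps$ is then essentially
\begin{equation}\label{eq:power}
\gamma^{-D}\,t^{\,1-D/d}/\eps .
\end{equation}
Thus the packing exponent is the dimension seen by slow classifiers, and the density dimension is the one seen by fast classifiers.

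\paragraph{Related work.}
Logarithmic prediction time in doubling metrics was obtained in \cite{GKK,KW}, using approximate nearest neighbor search \cite{KL}.
Search guarantees for non-metric distances typically assume a substitute for the triangle inequality, such as a disorder inequality on ranks \cite{GLS} or the structure of a Bregman divergence \cite{AMV}.
Clarkson \cite{Cl} exploited queries that resemble the data in metric spaces, and \cite{KPW} is a recent Euclidean treatment.

Labelings with a margin form a partial concept class in the sense of \cite{AHHM}; see also \cite{ALMW}.
Zou \cite{Zou} recently found the optimal agnostic sample complexity of all such classes.
His learner solves empirical minimization problems on the sample for each test point, so it gives no comparable bound on prediction cost.
That additional data can reduce \emph{training} time is known under cryptographic assumptions \cite{DGR}.
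Our tradeoff concerns prediction and uses no such assumption.

Several of our tools have antecedents.
The insertion rule of our tree is essentially that of Hartigan's tree leader algorithm \cite{Har}, and it resembles that of cover trees \cite{BKL}.
Cancelling pairs of opposite labels goes back to the majority algorithm of Boyer and Moore \cite{BM}, and looking for a sign change on a grid of forecasts is familiar from calibration \cite{Fo}.
The link between margins and matchings is from \cite{GKK}.
Theorem~\ref{thm:time-lb} is a classification analogue of the black-box search lower bound of Krauthgamer and Lee \cite{KL2}.

\section{Preliminaries}

\paragraph{Semimetric spaces.}
A semimetric on $\X$ is a symmetric map $\rho:\X\times\X\to[0,\infty)$ that vanishes exactly on the diagonal.
We assume that it is jointly measurable.
Write $B_r(x)=\{z:\rho(x,z)<r\}$.
Distances are scaled so that $\X=B_1(x_0)$ for some point $x_0$, which the learner need not know.

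\paragraph{Packing and density.}
A set is \emph{$r$-separated} if its pairwise distances are at least $r$.
Let $\M(r,A)$ be the largest size of an $r$-separated subset of $A$.
The density constant \cite{GKr,GK} is $\mu(\X)=\sup_{x,r}\M(r/2,B_r(x))$.
Throughout, $\mu\ge2$ is an integer upper bound on $\mu(\X)$, and $\dens=\log_2\mu$.
The $r$-balls about a maximal $r$-separated set cover $\X$, and so
\begin{equation}\label{eq:growth}
\M(r/2,\X)\le\mu\,\M(r,\X).
\end{equation}

\paragraph{Learning model.}
The sample $S$ consists of $n$ independent draws from a distribution $P$ on $\X\times\{-1,1\}$, and $\err(h)=P(h(X)\ne Y)$.
In the online model, $S$ is an arbitrary sequence, and each label is revealed after the learner has predicted it.
Learners may be randomized.

\paragraph{Margin.}
Two examples \emph{conflict} at scale $\gamma$ if their labels differ and their distance is less than $\gamma$.
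Let $k(S,\gamma)$ be the least number of examples whose removal leaves $S$ free of conflicts.
Any family of disjoint conflicting pairs has at most $k(S,\gamma)$ members.
A distribution \emph{has margin} $\gamma$ if it is concentrated on a conflict-free set.

\paragraph{Prediction cost.}
A \emph{$t$-query classifier} is a decision tree that evaluates $\rho(x,z)$ for at most $t$ adaptively chosen points $z\in\X$, and has no other access to the test point $x$.
Our algorithms use only distances to sample points, and their runtimes count each distance evaluation as one step.
Our lower bounds allow the learner to know the whole space, to query any of its points, and to compute for free.

\section{Search in metric vs.\ semimetric spaces}

In a metric space, fast prediction is compatible with a sample size proportional to the packing number.
The following consequence of \cite{KL} is proved in the Appendix.

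\begin{lemma}\label{lem:metric}
If $\rho$ is a metric and $P$ has margin $\gamma\le1$, one can learn a $2^{O(\dens)}\log(2/\gamma)$-query classifier with expected error at most $\mu\,\M(\gamma,\X)/n$.
\end{lemma}

We now build the semimetric spaces for which this will fail.
Consider a rooted tree whose leaves all have the same depth.
Its \emph{tree metric} places two distinct leaves at distance $2^{-\ell-1}$, where $\ell$ is the depth of their lowest common ancestor.
This is an ultrametric.

\begin{lemma}\label{lem:tree}
If every node has at most $b$ children, then every open $r$-ball of the tree metric is a union of at most $b$ sets of diameter less than $r/2$.
\end{lemma}

\begin{proof}
Let $i\ge0$ be least with $2^{-i-1}<r$.
The ball is either a single leaf or the set of leaves below an internal node of depth $i$.
The leaves below any one child of that node have diameter at most $2^{-i-2}<r/2$.
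\end{proof}

Let $\mu\ge4$ and $\gamma=2^{-L}$.
Take a tree of depth $L$ with at most $\mu-1$ children per node.
Let $V$ be its set of leaves and $\rho_V$ its tree metric, so that distinct leaves are at least $\gamma$ apart.
For a finite set $W$ and an integer $H$, put
\[
\X=V\times\{0,1\}^H\times W .
\]
Encode each $x=(v,u,w)$ injectively by a binary string of a fixed length that begins with $u$.
Let $\rho_2$ be the tree metric on these strings, viewed as leaves of a complete binary tree.
Define
\begin{equation}\label{eq:hard}
\rho\bigl((v,u,w),(v',u',w')\bigr)=
\begin{cases}
\gamma\,\rho_2\bigl((v,u,w),(v',u',w')\bigr)&\text{if $v=v'$ or $w=w'$},\\
\rho_V(v,v')&\text{otherwise.}
\end{cases}
\end{equation}
This is a semimetric with values at most $1/2$.
Call the points with a given $v$ a \emph{column}, and those with a given $w$ a \emph{row}.
The columns keep the density constant small and are easy to search.
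The rows keep the packing numbers small, but we will see that the row of a test point can be found only by trial.

\begin{lemma}\label{lem:hard}
The space \eqref{eq:hard} has the following properties.
\begin{enumerate}
\item[(a)] $\mu(\X)\le\mu$.
\item[(b)] For $1\le i\le L$, the number $\M(2^{-i},\X)$ is at most $|W|$, and at most the number of tree nodes of depth $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every row has diameter at most $\gamma/2$.
For $A\subseteq V$, the union $\X_A$ of the columns indexed by $A$ has diameter at most $\max\{\operatorname{diam}A,\gamma/2\}$.
Part (b) follows, because a $2^{-i}$-separated set has at most one point in each row and at most one point below each node of depth $i$.

For (a), it suffices to cover $B_r(x)$, where $x=(v,u,w)$, by $\mu$ sets of diameter less than $r/2$.
Suppose first that $r>\gamma$.
Each point $(v',u',w')$ of the ball has $w'=w$ or $\rho_V(v,v')<r$.
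By Lemma~\ref{lem:tree}, the ball is covered by the row of $x$ and at most $\mu-1$ sets $\X_A$ with $\operatorname{diam}A<r/2$.

Now suppose that $r\le\gamma$.
The ball then lies in the union of the row and the column of $x$, and on each of these $\rho=\gamma\rho_2$.
Lemma~\ref{lem:tree} covers each of the two parts by two sets of diameter less than $r/2$, and $4\le\mu$.
\end{proof}

\section{Basic constructions}

This section presents the two data structures behind our algorithms.
Neither uses any relation among the distances between three points.

\paragraph{Descent trees.}
A \emph{schedule} for margin $\gamma$ consists of radii $r_1>\dots>r_q=\gamma$ and integers $b_1,\dots,b_q\ge2$ such that
\[
\M(r_1,\X)\le b_1,\qquad \M\bigl(r_i,B_{r_{i-1}}(z)\bigr)\le b_i\quad(z\in\X,\ 2\le i\le q).
\]
Its \emph{cost} and \emph{size} are
\[
\tau=b_1+\dots+b_q,\qquad N=b_1b_2\cdots b_q .
\]
For $\gamma=2^{-L}$, the \emph{dyadic schedule} $r_i=2^{-i}$, $b_i=\mu$ has cost $\mu L$ and size $\mu^L$.

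A \emph{descent tree} is a rooted ordered tree of depth at most $q$ in which every node except the root holds a point of $\X$.
We require that siblings of depth $i$ be at distance at least $r_i$ from one another, and that a node of depth $i\ge2$ be at distance less than $r_{i-1}$ from its parent.
The \emph{path} of a point $x$ starts at the root.
From a node of depth $i-1$ it moves to the first child at distance less than $r_i$ from $x$, and it stops if there is no such child.

To \emph{insert $x$ to depth $p\le q$}, follow its path.
If the path reaches depth $p$, do nothing.
If it stops at a node of depth $i<p$, attach to that node a chain of $p-i$ new nodes, all holding $x$.
The first of them becomes the last child of the node.

\begin{lemma}\label{lem:descent}
Descent trees have the following properties.
\begin{enumerate}
\item[(a)] There are at most $b_1\cdots b_i$ nodes of depth $i$, and at most $2N$ non-root nodes in all. Any path is found with at most $\tau$ distance evaluations.
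\item[(b)] Inserting $x$ to depth $p$ yields a descent tree in which $x$ reaches depth $p$. The old path of every point is a prefix of its new path.
\end{enumerate}
\end{lemma}

\begin{proof}
The children of a node of depth $i-1$ form an $r_i$-separated subset of an $r_{i-1}$-ball, or of $\X$ when $i=1$.
Hence there are at most $b_i$ of them, which gives (a).
If the path of $x$ stops at a node of depth $i$, then $x$ is at distance at least $r_{i+1}$ from all of its children, and at distance less than $r_i$ from the node itself unless it is the root.
Together with $\rho(x,x)=0$, this shows that the new chain is admissible and that $x$ follows it.
A child placed last cannot divert a path that already continued to an earlier child.
\end{proof}

\paragraph{Unbiased binary search.}
Let $f:\{1,\dots,K\}\to\{0,1\}$ be arbitrary, and set $f(0)=1$ and $f(K+1)=0$.
Start with $(a,b)=(0,K+1)$.
While $b>a+1$, probe a uniformly random integer $i$ with $a<i<b$, and set $a=i$ if $f(i)=1$ and $b=i$ otherwise.
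Let $J$ be the final value of $a$.
If $f$ is nonincreasing, $J$ is the number of ones.
This remains true on average for every $f$.

\begin{lemma}\label{lem:search}
We have $f(J)=1$, $f(J+1)=0$, and $\E J=\sum_{i=1}^Kf(i)$.
The expected number of probes is $O(\log 2K)$.
\end{lemma}

\begin{proof}
The search maintains $f(a)=1$ and $f(b)=0$.
Consider $Z=a+\sum_{a<j<b}f(j)$.
A probe with $f(i)=1$ increases $Z$ by the number of zeros strictly between $a$ and $i$.
A probe with $f(i)=0$ decreases $Z$ by the number of ones strictly between $i$ and $b$.
Summed over $i$, the increases and the decreases both count the pairs $a<j<j'<b$ with $f(j)=0$ and $f(j')=1$.
So $Z$ is a martingale.
It starts at $\sum_{i=1}^K f(i)$ and ends at $J$ within $K$ steps.

Each probe multiplies the expected number of integers strictly between $a$ and $b$ by at most $3/4$, even if the longer side is always kept.
Hence more than $s$ probes are made with probability at most $K(3/4)^s$.
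\end{proof}

\paragraph{Ladders.}
A \emph{ladder} processes labeled examples from a set $A$ with $\M(\gamma,A)\le\alpha$.
It stores positive examples in \emph{levels} $I_1,\dots,I_K$, and it counts the number $p$ of conflicting pairs it has removed.
A point $x$ \emph{touches} a level if the level contains a point at distance less than $\gamma$ from $x$.
Initially $p=0$, $K=1$ and $I_1=\emptyset$.
An example $(x,y)$ is processed as follows.
\begin{enumerate}
\item Compute $J$ by the search above, where $f(i)=1$ if $x$ touches $I_i$.
\item If $y=1$, record the loss $\ell=1-J/K$. If $J<K$, add $x$ to $I_{J+1}$.
\item If $y=-1$, record the loss $\ell=J/K$. If $J>0$, remove from $I_J$ one point at distance less than $\gamma$ from $x$, pair it with $x$, and increase $p$ by one.
\item If now $p\ge\alpha K^2$, double $K$, rename each old level $I_i$ as $I_{2i-1}$, and let the even levels be empty.
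\end{enumerate}
Consider the predictor that picks a level uniformly at random and answers $1$ exactly when $x$ touches it.
By Lemma~\ref{lem:search}, its probability of error on $(x,y)$, just before this example is processed, equals the expectation of $\ell$ over the search.

\begin{lemma}\label{lem:ladder}
Every level is always $\gamma$-separated, and the removed pairs are disjoint conflicting pairs.
For every input sequence and all random choices, the total recorded loss is at most
\[
p+3\sqrt{\alpha p}+\alpha .
\]
\end{lemma}

\begin{proof}
A point is added only to a level that it does not touch.
So each level is $\gamma$-separated and has at most $\alpha$ points.
Negative examples are never stored and positive ones are removed when paired, so the pairs are disjoint.

Give each point of $I_i$ the value $1-(i-1)/K$, and let $\Phi$ be the total value of the stored points.
Step 4 preserves all values.
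In step 2, $\Phi$ increases by exactly $\ell$; this includes the case $J=K$, where $\ell=0$.
In step 3 with $J=0$, the loss is zero and nothing changes.
In step 3 with $J>0$, the change in $\Phi$ is $-1+(J-1)/K=\ell-1-1/K$.
Therefore
\[
\sum\ell=\Phi_{\rm final}+\sum_{j=1}^p\left(1+\frac1{K_j}\right),
\]
where $K_j$ is the value of $K$ when the $j$th pair is formed.

Step 4 maintains $p<\alpha K^2$ between examples, so $j\le\alpha K_j^2$.
Thus $\sum_j1/K_j\le\sum_{j\le p}\sqrt{\alpha/j}\le2\sqrt{\alpha p}$.
The final $K$ either equals $1$ or satisfies $\alpha(K/2)^2\le p$, so $K\le1+2\sqrt{p/\alpha}$.
It follows that $\Phi_{\rm final}\le\alpha(K+1)/2\le\alpha+\sqrt{\alpha p}$.
\end{proof}

\section{Classification algorithms}

Fix a schedule for margin $\gamma$, with cost $\tau$ and size $N$.
We first treat separable data, for which a descent tree is all that is needed.

\begin{theorem}\label{thm:separable}
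Starting from a bare root, insert $n$ independent points from any distribution to depth $q$.
This takes time $O(n\tau)$.
With probability at least $1-N/n$ over these points and an independent query, the path of the query reaches depth $q$, and so finds a sample point at distance less than $\gamma$.
If $P$ has margin $\gamma$, returning the label of that point gives a $\tau$-query classifier with expected error at most $N/n$.
\end{theorem}

\begin{proof}
Let $\pi_s$ be the probability that an independent query fails to reach depth $q$ after $s$ insertions.
By Lemma~\ref{lem:descent}(b), $\pi_s$ is nonincreasing.
It is also the probability that insertion $s+1$ creates a node of depth $q$.
At most $N$ such nodes are ever created, so $n\pi_n\le\sum_{s<n}\pi_s\le N$.
Under the margin assumption, examples at distance less than $\gamma$ almost surely have the same label.
\end{proof}

For noisy labels, we replace the last layer of the tree by ladders.
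To a descent tree $T$ we associate the $\tau$-query classifier $h_T$ that answers $1$ if the path of $x$ reaches depth $q$, and $-1$ otherwise.

\begin{theorem}\label{thm:online}
There is an online learner whose expected number of mistakes on any sequence $S$ of length $n\ge2$ is at most
\[
k+3\sqrt{kN}+N,\qquad k=k(S,\gamma).
\]
It needs no knowledge of $k$ or $n$.
Each prediction is made by a classifier $h_T$, and the expected total runtime is $O(n(\tau+b_q\log n))$.
\end{theorem}

\begin{proof}
Maintain a descent tree of depth at most $q-1$, with a ladder of parameter $\alpha=b_q$ at each node of depth $q-1$.
For $\theta\in[0,1)$, form a tree $T_\theta$ as follows: each node of depth $q-1$ receives as children the points in level $\lfloor\theta K\rfloor+1$ of its ladder, where $K$ is the number of levels of that ladder.
We can evaluate $h_{T_\theta}$ in time $O(\tau)$ without building $T_\theta$.

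On receiving $x$, draw $\theta$ uniformly and predict $h_{T_\theta}(x)$.
On receiving $y$, insert $x$ to depth $q-1$, creating an empty ladder if a new node of that depth appears.
Then pass $(x,y)$ to the ladder at the end of the path of $x$.

All points passed to the ladder at a node $z$ lie in $B_{r_{q-1}}(z)$, or simply in $\X$ when $q=1$.
So Lemma~\ref{lem:ladder} applies, and each $T_\theta$ is a descent tree.
Let $\ell_s$ be the loss recorded in round $s$.
Given the past and the current example, its expectation equals the probability of a mistake.
This also holds when the path of $x$ stops early, because the prediction $-1$ is then the one made by the new empty ladder.

There are at most $N/b_q$ ladders.
If ladder $z$ removes $p_z$ pairs, then $\sum_zp_z\le k$, since all these pairs are disjoint.
Lemma~\ref{lem:ladder} and the Cauchy--Schwarz inequality show that, for all random choices,
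\begin{equation}\label{eq:loss}
\sum_{s=1}^n\ell_s\le\sum_z\left(p_z+3\sqrt{b_qp_z}+b_q\right)\le k+3\sqrt{kN}+N .
\end{equation}
Taking expectations gives the mistake bound.
A round follows one path and probes $O(\log n)$ levels in expectation, each of size at most $b_q$.
The doublings cost $O(n)$ in total.
\end{proof}

The excess over $k$ is optimal up to a constant factor.
In the tree metric on $\{1,\dots,\mu\}^L$, every labeling of the $N=\mu^L$ points has margin $2^{-L}$, and $k$ is the number of mistakes of the best labeling.
This class has Littlestone dimension $N$, and its optimal expected mistake bound is therefore $k+\Theta(\sqrt{kN}+N)$ \cite{FHMM}.

The numbers $b_i$ need not be known.
Only the ladders use one of them, and a ladder can guess $\alpha=2,4,8,\dots$, restarting whenever a level reaches the guessed size.
The proof of Lemma~\ref{lem:ladder} applies to each phase and the guesses sum to at most $4b_q$, so \eqref{eq:loss} holds with $4N$ in place of $N$.

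\section{Generalization guarantees}

We now convert the online learner into a single fixed classifier.
We then prove lower bounds on the prediction cost, and on the sample size that a given cost requires.

\subsection{Fast rates with fast prediction}

The standard conversion outputs a random intermediate hypothesis, which is good in expectation.
Testing all of them to obtain high confidence would take at least quadratic time.
The following lemma, proved in the Appendix, avoids this.

\begin{lemma}\label{lem:select}
Let $G$ be a distribution over classifiers from which we can sample.
Let $\lambda\ge1$, and suppose that $\Delta=\sqrt{\lambda/m}\le1/7$.
Using $m$ fresh examples and $O(m\lambda\log m)$ classifier evaluations, we can select, among non-adaptive draws from $G$, a classifier $\hat h$ such that
\[
\sqrt{\err(\hat h)}\le\sqrt{\E_{h\sim G}\err(h)}+9\Delta
\]
with probability at least $1-O(m\lambda)e^{-\lambda}$.
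\end{lemma}

We use the Chernoff--Hoeffding bound \cite{Ho} in the following form.
If $\hat p$ is the mean of $m$ independent Bernoulli$(p)$ variables, or of $m$ draws without replacement from a $0/1$ population with mean $p$, then
\begin{equation}\label{eq:chernoff}
\Pr\left(\bigl|\sqrt{\hat p}-\sqrt p\bigr|>\sqrt{\lambda/m}\right)\le2e^{-\lambda}.
\end{equation}
It follows from the relative entropy form, since $\mathrm{KL}(a\|p)\ge(\sqrt a-\sqrt p)^2$.

\begin{theorem}\label{thm:batch}
Let $P$ be any distribution, $n\ge2$ and $0<\delta<1$.
In (a) and (b), fix a schedule for margin $\gamma$ with cost $\tau$ and size $N$.
\begin{enumerate}
\item[(a)] In one pass over $S$ we can compute a $\tau$-query classifier $h_T$ with
\[
\E\,\err(h_T)\le\eta+3\sqrt{\eta N/n}+N/n,\qquad \eta=\E\,k(S,\gamma)/n .
\]
\item[(b)] In expected time $O(n\tau\log n\log(n/\delta))$ we can compute a $\tau$-query classifier $h_T$ such that, with probability at least $1-\delta$,
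\begin{equation}\label{eq:main}
\err(h_T)\le\frac{k(S,\gamma)}n+O\left(\frac{\sqrt{k(S,\gamma)\Lambda}}n+\frac\Lambda n\right),
\qquad\Lambda=N+\log\frac n\delta .
\end{equation}
\item[(c)] In expected time $O(\mu n\log^3n\log(n/\delta))$ we can compute a $(\mu\log_2n)$-query classifier that, with probability at least $1-\delta$, satisfies \eqref{eq:main} for all $\gamma\in(0,1)$ simultaneously, with $N=(2/\gamma)^{\dens}$.
\end{enumerate}
All implied constants are universal.
\end{theorem}

\begin{proof}
(a). Run the online learner, and let $h_{s,\theta}$ be the classifier $h_{T_\theta}$ just before round $s$.
Put $e_s=\E_\theta\err(h_{s,\theta})$.
The examples are independent, so $e_s$ is the conditional expectation of $\ell_s$ given the earlier rounds.
Output $h_{s,\theta}$ for uniformly random $s$ and $\theta$, and apply \eqref{eq:loss} and Jensen's inequality.

(b). Permute $S$ at random, and let $S_1,S_2$ be its first two blocks of $m=\lfloor n/2\rfloor$ examples.
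Put $\lambda=C\log(n/\delta)$ for a large constant $C$, and $\Delta=\sqrt{\lambda/m}$.
We may assume $\Delta\le1/7$, as otherwise \eqref{eq:main} is trivial.
Run the online learner on $S_1$, and write $E=\sum_{s\le m}e_s$ and $F=\sum_{s\le m}\ell_s$.

Fix $0<\beta\le1$.
Since $\ell_s\in[0,1]$, convexity gives
\[
\E\bigl[\exp(-\beta\ell_s)\mid\text{earlier rounds}\bigr]\le1-(1-e^{-\beta})e_s\le\exp\bigl(-(\beta-\beta^2/2)e_s\bigr).
\]
Hence $\exp((\beta-\beta^2/2)E-\beta F)$ has expectation at most $1$.
By Markov's inequality, with probability at least $1-me^{-\lambda}$,
\[
E\le F+\beta E/2+\lambda/\beta\qquad\text{for all }\beta\in\{1,\tfrac12,\tfrac13,\dots,\tfrac1m\}.
\]
Taking $1/\beta=\max\{1,\lceil\sqrt{E/\lambda}\rceil\}$ yields $E\le F+\frac32\sqrt{\lambda E}+\lambda$, and so $\sqrt E\le\sqrt F+2\sqrt\lambda$.
By \eqref{eq:loss}, $\sqrt F\le\sqrt{k(S_1,\gamma)}+\frac32\sqrt N$.

Given $S$, fix a set of $k(S,\gamma)$ examples whose removal eliminates all conflicts.
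Its intersection with $S_1$ does the same for $S_1$.
By \eqref{eq:chernoff}, $\sqrt{k(S_1,\gamma)/m}\le\sqrt{k(S,\gamma)/n}+\Delta$ except with probability $2e^{-\lambda}$.

Now apply Lemma~\ref{lem:select}, with the examples $S_2$, to the distribution of $h_{s,\theta}$ for uniform $s$ and $\theta$.
Its mean error is $E/m$, so the selected classifier satisfies
\[
\sqrt{\err(\hat h)}\le\sqrt{k(S,\gamma)/n}+\tfrac32\sqrt{N/m}+12\Delta .
\]
Squaring gives \eqref{eq:main}.
The total failure probability is $O(m\lambda)e^{-\lambda}\le\delta$.

For the runtime, draw all pairs $(s,\theta)$ in advance, and test each $h_{s,\theta}$ when the run reaches round $s$.
The selection has two stages.
We replay the run with the same random choices once for the second stage, and once more to copy out the selected tree.

(c). Apply (b) to the dyadic schedules with $1\le L\le\log_2n$, using the same split and confidence parameter $\delta/n$.
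Return the resulting classifier with the fewest errors on $S_2$.
In the proof of Lemma~\ref{lem:select}, the square root of the error of every drawn classifier is estimated on $S_2$ to within $\Delta$, so this choice costs a further $2\Delta$.
Given $\gamma$, put $L=\lceil\log_2(1/\gamma)\rceil$.
Then $k(S,2^{-L})\le k(S,\gamma)$ and $\mu^L\le(2/\gamma)^{\dens}$.
If $L>\log_2n$, the claimed bound is trivial.
\end{proof}

For the dyadic schedule, the excess error in (a) has the order of the classical lower bounds for VC dimension $N$ \cite{EHKV,DL}.
These apply to the tree metric on $\{1,\dots,\mu\}^L$, where $\eta$ is at most the error of the best labeling.

\subsection{Prediction time lower bound}

The same space shows that the cost $\mu L$ cannot be improved, even by a learner that knows $P$.

\begin{theorem}\label{thm:time-lb}
For all $\mu\ge2$ and $L\ge10$, there are an ultrametric space with density constant at most $\mu$ and a distribution with margin $2^{-L}$ on which every $t$-query classifier with $t\le\mu L/20$ has error at least $1/4$.
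\end{theorem}

\begin{proof}
Let $x$ be uniform in $\{1,\dots,\mu\}^L$ under the tree metric, with label $(-1)^{x_L}$.
The density bound follows from Lemma~\ref{lem:tree}.
A query $z$ reveals the length $c(x,z)$ of the longest common prefix of $x$ and $z$.
We may assume that the classifier makes exactly $t$ queries $z_1,\dots,z_t$.

Put $a_s=\max_{i\le s}c(x,z_i)$.
We claim that the sequence $(a_s)$ determines all queries and answers.
Inductively, the earlier answers determine $z_s$.
If $s=1$ or $a_s>a_{s-1}$, the new answer is $a_s$.
Otherwise it is $\min\{a_{s-1},c(z_i,z_s)\}$, where $z_i$ is an earlier query with answer $a_{s-1}$.

Call $x$ \emph{found} if it is one of the queries made on input $x$.
A found point is determined by its nondecreasing sequence $(a_s)$, so at most $\binom{t+L}L$ points are found.
There are $\lfloor\mu/2\rfloor\mu^{L-1}\ge\mu^L/3$ disjoint pairs of sibling leaves with opposite labels.
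The runs on the two members of a pair coincide until one of them is queried.
So if neither is found, one is misclassified, and the error is at least $1/3-\mu^{-L}\binom{t+L}L$.

Put $p=3/(2\mu)\le3/4$.
Since $\binom{t+L}Lp^L(1-p)^t\le1$ and $1/(1-p)\le e^{2p}$,
\[
\mu^{-L}\binom{t+L}L\le(2/3)^Le^{3t/\mu}\le\bigl(\tfrac23e^{0.15}\bigr)^L<\tfrac1{12}. \qedhere
\]
\end{proof}

\subsection{Sample complexity under a prediction budget}

Fix $\mu\ge4$, $L\ge1$ and $\gamma=2^{-L}$.
A \emph{profile} is a sequence of integers
\[
1=M_0<M_1\le\dots\le M_L,\qquad M_{i+1}\le(\mu-1)M_i .
\]
In view of \eqref{eq:growth}, the growth condition is mild.
A semimetric space \emph{fits} the profile if $\mu(\X)\le\mu$ and $\M(2^{-i},\X)\le M_i$ for $1\le i\le L$.
Define
\[
R(n,t)=\sup_{\X}\ \inf_{\mathcal A}\ \sup_P\ \E\,\err(\mathcal A(S)).
\]
Here $\X$ fits the profile, the learner $\mathcal A$ maps $n$ examples to a $t$-query classifier, and $P$ has margin $\gamma$.
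Let $j(t)=\max\{j\le L:M_j\le t\}$.
This is the finest scale at which the profile allows a full scan with budget $t$.
The next theorem shows that one essentially cannot do better than to scan at that scale and descend from there.

\begin{theorem}\label{thm:tradeoff}
For every profile, every $n\ge1$ and every integer $t\ge2\mu L$,
\[
\frac1{64}\min\left\{1,\ \frac{M_{j(4t)}\,(\mu-1)^{L-j(4t)}}n\right\}
\ \le\ R(n,t)\ \le\
\frac{M_{j(t/2)}\,\mu^{L-j(t/2)}}n .
\]
\end{theorem}

\begin{proof}
For the upper bound, put $j=j(t/2)$.
We have $j\ge1$, because $M_1<\mu\le t/2$.
The radii $2^{-j},\dots,2^{-L}$ with bounds $M_j,\mu,\dots,\mu$ form a schedule of cost $M_j+\mu(L-j)\le t$ and size $M_j\mu^{L-j}$.
Apply Theorem~\ref{thm:separable}.

For the lower bound, put $j=j(4t)$, and suppose first that $j<L$.

\emph{The space.}
Choose a tree of depth $L$ with $M_i$ nodes at each depth $i\le j$.
Let every node of depth less than $j$ have between $1$ and $\mu-1$ children, which the profile permits.
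Let every node of depth $j,\dots,L-1$ have exactly $\mu-1$ children.
Then $|V|=M_j(\mu-1)^{L-j}\ge2$.
Let $W$ be the disjoint union of sets $W_1$ and $W_{-1}$, each of size $2t$.
Choose $H\ge2$ with $H^t\le2^{H-1}$, and form the space \eqref{eq:hard}.
By Lemma~\ref{lem:hard} it fits the profile: at scales $i\le j$ there are $M_i$ nodes, and at scales $i>j$ we have $|W|=4t<M_{j+1}\le M_i$.

\emph{The distributions.}
Fix $v_0\in V$ and put $\beta=\min\{1,(|V|-1)/(2n)\}$.
For $\sigma\in\{-1,1\}^V$, define $P_\sigma$ as follows.
Let $v=v_0$ with probability $1-\beta$, and otherwise let $v$ be uniform on $V\setminus\{v_0\}$.
Draw $u$ uniformly from $\{0,1\}^H$ and, independently, $w$ uniformly from $W_{\sigma(v)}$.
Give $(v,u,w)$ the label $\sigma(v)$.
Examples with opposite labels differ in both $v$ and $w$, so $P_\sigma$ has margin $\gamma$.

Draw $\sigma$ uniformly at random.
The column $v$ of a test point contains no sample point with probability at least
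\[
\beta\left(1-\frac{n\beta}{|V|-1}\right)\ge\frac\beta2 .
\]
Condition on the sample, on the learned classifier, and on such a column $v$.
The sign $\sigma(v)$ is still uniform.
So $u$ and $w$ are independent and uniform on $\{0,1\}^H$ and $W$, and the label is the sign $y$ for which $w\in W_y$.

\emph{A run that ignores the row.}
For each $u$, simulate the classifier, answering a query $z=(v',u',w')$ as follows.
\begin{itemize}
\item If $u'=u$, abort.
\item Otherwise, if $v'\ne v$, answer $\rho_V(v,v')$.
\item Otherwise answer $\gamma2^{-\ell-1}$, where $\ell<H$ is the length of the longest common prefix of $u$ and $u'$.
\end{itemize}
Every answer given is the true distance from $z$ to $(v,u,w)$ for all $w\ne w'$.
Since $t<|W|$, the answers are always consistent with some test point, and the simulation is well defined.

Each query has at most $H$ possible answers as $u$ varies.
Over all $u$, the simulations therefore make at most $1+H+\dots+H^{t-1}\le H^t$ different queries.
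A simulation aborts only if $u$ occurs in one of these, which has probability at most $H^t/2^H\le1/2$.

Suppose that the simulation for $u$ does not abort, and that it outputs $\hat y$.
Its queries name at most $t$ rows.
For every other row $w$, the true run on $(v,u,w)$ is the simulated one and outputs $\hat y$.
At least $2t-t=t$ of these rows belong to $W_{-\hat y}$, so the classifier errs on at least a quarter of all rows.

Altogether, the expected error averaged over $\sigma$ is at least
\[
\frac\beta2\cdot\frac12\cdot\frac14\ \ge\ \frac1{64}\min\left\{1,\frac{|V|}n\right\},
\]
and some $\sigma$ attains this average.

If $j=L$, use the space $(V,\rho_V)$ itself, with $M_i$ nodes at every depth $i$.
It fits the profile by Lemma~\ref{lem:tree} and because the leaves below a node of depth $i$ have diameter less than $2^{-i}$.
Draw $v$ as above and give it the label $\sigma(v)$.
An unseen leaf is misclassified with probability $1/2$, and the same bound follows.
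\end{proof}

When $L\le\mu$, we have $\mu^L\le4(\mu-1)^L$.
The two bounds then agree up to universal constant factors in the error and in the budget.
For $M_i=2^{di}$ and $\mu=2^D$, with integers $1\le d<D$, they give \eqref{eq:power} up to a factor $2^{O(D)}$ for all $\eps<1/64$.
For larger $L$, the lower bound holds with $\log_2(2^D-1)$ in place of $D$.
By contrast, Lemma~\ref{lem:metric} shows that in a \emph{metric} space fitting the same profile, $O(2^D\gamma^{-d}/\eps)$ examples suffice once $t\ge2^{O(D)}L$.

The lower bound also applies to search.
A $t$-query procedure that finds a sample point at distance less than $\gamma$ from a random query yields a $t$-query classifier.
Its worst-case failure probability is therefore at least the left side of Theorem~\ref{thm:tradeoff}, while descent trees achieve the right side.

Finally, the additional examples need no labels.
For $P$ with margin $\gamma$, a greedy $\gamma$-net of $n$ labeled examples determines the label of every point that it covers.
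As in the proof of Theorem~\ref{thm:separable}, it leaves expected mass at most $\M(\gamma,\X)/n$ uncovered.
Take $n'$ unlabeled points, and insert those that the net covers into a dyadic descent tree.
The same argument shows that a query is covered, yet fails to reach depth $L$, with probability at most $\mu^L/n'$.
We obtain a $\mu L$-query classifier with expected error at most $\M(\gamma,\X)/n+\mu^L/n'$.

\appendix
\section{Deferred proofs}

\subsection*{Proof of Lemma~\ref{lem:metric}}

Scan the sample in order, adding a point to a set $C$ if it is at distance at least $\gamma/2$ from all current members.
By \eqref{eq:growth}, $|C|\le\mu\M(\gamma,\X)$.
As in the proof of Theorem~\ref{thm:separable}, a test point is at distance less than $\gamma/2$ from $C$ except with probability $\mu\M(\gamma,\X)/n$.
In that case any $2$-approximate nearest neighbor in $C$ is at distance less than $\gamma$, and so has the correct label.

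A navigating net \cite{KL} finds such a neighbor in time $2^{O(\operatorname{ddim}(C))}\log(2A)$, where $\operatorname{ddim}(C)$ is the doubling dimension of $C$ and $A$ is the ratio of its largest distance to its smallest.
Here $A\le4/\gamma$.
Also $\operatorname{ddim}(C)\le\dens$, because a maximal $r/2$-separated subset of an $r$-ball covers it by $r/2$-balls. \qed

\subsection*{Proof of Lemma~\ref{lem:select}}

For each $i\ge0$ with $4^i\le m$, draw $\lceil4^i\lambda\rceil$ classifiers from $G$ and test them on the first $\lceil m/4^i\rceil$ examples.
The one with the fewest errors is the $i$th \emph{finalist}.
Test the finalists on all $m$ examples and return the best.
This uses $O(m\lambda\log m)$ evaluations and $O(m\lambda)$ draws.

Write $Z(h)=\sqrt{\err(h)}$.
By \eqref{eq:chernoff} and a union bound, the following holds except with probability $O(m\lambda)e^{-\lambda}$.
For each $i$ and each classifier $h$ in group $i$, the square root of its empirical error is within $2^i\Delta$ of $Z(h)$ on the first $\lceil m/4^i\rceil$ examples, and within $\Delta$ of $Z(h)$ on all $m$ examples.

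Put $a=\E_GZ+7\Delta$.
We claim that some $i\ge0$ satisfies
\begin{equation}\label{eq:scale}
\Pr\nolimits_G\bigl(Z\le a-2^{i+1}\Delta\bigr)\ge4^{-i}.
\end{equation}
Otherwise we would have the contradiction
\[
7\Delta=\E_G(a-Z)\le\int_0^\infty\Pr\nolimits_G(a-Z>s)\,ds\le2\Delta+\sum_{i\ge0}2^{i+1}\Delta\cdot4^{-i}=6\Delta .
\]
Since $Z\ge0$ and $a\le2$, an index satisfying \eqref{eq:scale} has $2^i\Delta\le1$, and hence $4^i\le m$.
Except with probability $e^{-\lambda}$, group $i$ contains a classifier with $Z\le a-2^{i+1}\Delta$.
Its finalist then has $Z\le a$, and the returned classifier has $Z\le a+2\Delta$.
Finally, $\E_GZ\le\sqrt{\E_G\err}$ by Jensen's inequality. \qed

\end{document}
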